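# Rigidity and dimension reduction for almost stochastic dominance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Müller and Wiesel (2026) define orders $\le_\gamma$ of almost stochastic dominance through an optimal transport problem, which on the real line reduces to a ratio of two areas. We ask whether one of these orders can be turned into another, for instance the multivariate order into the univariate one, by transforming each law separately. We assume no regularity of the transformation. Invertible transformations are rigid: on Polish spaces that are unbounded in both directions, the abstract order determines the parameter $\gamma\in(0,1)$ and the transport cost up to scale. On $\mathbb R^d$ its only automorphisms are changes of unit and origin and permutations of the attributes. Non-invertible transformations can encode each of the orders on the real line, but for $d\ge2$ no such encoding has a margin of error. We determine the order of the loss on a grid with $n^d$ points. The best parameter that a univariate area ratio can certify satisfies $1-\gamma\asymp n^{-(d-1)/2}$ if the transformation preserves stochastic dominance exactly, and $1-\gamma\asymp 1/(d\log n)$ if it preserves it up to a fixed tolerance.

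**Keywords:** almost stochastic dominance, optimal transport, order isomorphism, scalarization, metric embedding

## 1 Introduction

The stochastic order $\le_{st}$ compares two laws through the expectations of all increasing functions. It is a flexible notion, since each attribute can be rescaled by an increasing function without affecting any comparison. It is also a demanding one, since an arbitrarily small violation rules out dominance.

Leshno and Levy (2002) relaxed it on the real line. A law $\nu$ with quantile function $G^{-1}$ dominates a law $\mu$ with quantile function $F^{-1}$ with parameter $\gamma\in[0,1]$, written $\mu\le_\gamma\nu$, if
$$\int_0^1(F^{-1}-G^{-1})_+\,du\le\gamma\int_0^1(G^{-1}-F^{-1})_+\,du .$$
Müller et al. (2025) extended this order to $\mathbb R^d$ by bounding marginal utilities. Müller and Wiesel (2026), and independently Light (2026), showed that the smallest admissible parameter $\gamma^\ast(\mu,\nu)$ is obtained from one optimal transport problem.

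The univariate formula has an advantage that the transport problem lacks. Each alternative is summarized once, by its quantile function, and only the summaries are compared. Accordingly, applications often aggregate the attributes and then use a univariate criterion; see the discussion in Rioux et al. (2024). This suggests the question of this paper. *Can one almost dominance order be converted into another by a transformation $\mu\mapsto\Phi\mu$ of the individual laws?* We allow $\Phi$ to be nonlinear, discontinuous and unrelated to any map of the outcomes.

The answer has three parts. If $\Phi$ is invertible and $\gamma\in(0,1)$, nothing can be changed: $\Phi$ preserves the whole coefficient $\gamma^\ast$. If $\Phi$ need not be onto, every one of the orders can be encoded in every univariate one. That encoding, however, puts all ordered pairs exactly on the threshold. Our third result shows that a margin is impossible for $d\ge2$ and finds the order of the resulting loss on finite grids.

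The first result is an analogue of the theorem of Alexandrov (1967) and Zeeman (1964) that causality determines the geometry of Minkowski space. Its extensions to ordered vector spaces by Noll and Schäffer (1978), Artstein-Avidan and Slomka (2012) and Lemmens et al. (2019) work with extreme rays of the cone. Our domain is a convex set without interior, and we use small probabilities of remote outcomes instead. Isometries of Wasserstein spaces have been classified in several cases, for example by Gehér et al. (2020) for the line and by Balogh et al. (2024) for the plane with the maximum metric. There the metric is given, whereas we recover it from a single order relation.

The third result is related to embeddings of the Wasserstein distance into $L^1$. Lower bounds on their distortion are due to Khot and Naor (2006) and Naor and Schechtman (2007). The sharp order $d\log n$ was found by Gartland and Ostrovskii (2026) for $d=2$ and by Gartland et al. (2026) in general. We show that two implications between orders already produce such an embedding, and our logarithmic lower bound then follows from their theorem. For transformations that preserve $\le_{st}$ the loss is polynomial rather than logarithmic, and we prove both bounds directly.

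### 1.1 Structure

Section 2 recalls the orders and three known results. Section 3 states the main results, and Section 4 applies them to some common criteria. Section 5 contains the proofs. The Appendix shows that the hypotheses of the rigidity results cannot simply be dropped.

### 1.2 Notation

For a complete separable metric space $(E,\rho)$, let $\mathcal P_1(E)$ be the set of laws with finite first moment, and let $W$ be the 1-Wasserstein distance. We write $\mu(u)=\int u\,d\mu$, also for signed measures, and
$$\kappa_\gamma:=\frac{1+\gamma}{1-\gamma},\qquad \gamma\in[0,1).$$
An *order isomorphism* is a bijection that preserves the order in both directions. The symbols $\vee$ and $\wedge$ act coordinatewise on vectors, and $\mathbf e^i$ is the $i$th unit vector.

## 2 Preliminaries

### 2.1 Costs and orders

Fix a 1-Lipschitz function $g:E\to\mathbb R$ and put $m(\mu):=\mu(g)$. We use the quasi-pseudo-metric
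$$c(x,y):=\tfrac12\big(\rho(x,y)+g(x)-g(y)\big).$$
Its transport cost satisfies $2\,\mathrm{OT}_c(\mu,\nu)=W(\mu,\nu)-m(\nu-\mu)$. For $m(\mu)\le m(\nu)$ the coefficient of Müller and Wiesel (2026) is
$$\gamma^\ast(\mu,\nu)=\frac{\mathrm{OT}_c(\mu,\nu)}{m(\nu-\mu)+\mathrm{OT}_c(\mu,\nu)},$$
with $0/0=0$. The relation $\mu\le_\gamma\nu$ means that $m(\mu)\le m(\nu)$ and $\gamma^\ast(\mu,\nu)\le\gamma$. For $\gamma<1$ this can be rewritten, as in Light (2026, Corollary 2.3), as
$$\mu\le_\gamma\nu\iff W(\mu,\nu)\le\kappa_\gamma\, m(\nu-\mu).\tag{1}$$

On $\mathbb R^d$ and its subsets we always take $\rho(x,y)=\|x-y\|_1$ and $g(x)=\sum_ix_i$. Then $c(x,y)=\sum_i(x_i-y_i)_+$, and $\le_0$ is $\le_{st}$. In particular,
$$\mu\le_{st}\nu\ \text{ and }\ m(\mu)\ge m(\nu)\quad\Longrightarrow\quad\mu=\nu.\tag{2}$$

**Definition 2.1.** The space $(E,\rho,g)$ is *unbounded in both directions* if there are points $o,x_k^+,x_k^-$ with $\rho(o,x_k^\pm)\to\infty$ and $g(x_k^\pm)/\rho(o,x_k^\pm)\to\pm1$.

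This holds for $\mathbb R^d$, and for every separable Banach space with a linear functional $g$ of norm one.

### 2.2 Differentiation and embeddings into $L^1$

A pseudo-metric $\Delta$ has *negative type* if $\sum_{i,j}t_it_j\Delta(x_i,x_j)\le0$ whenever $\sum_it_i=0$. The $L^1$ distance has this property, and it is preserved by integrals and pointwise limits.

**Proposition 2.2** (Kirchheim, 1994). *Let $\Delta$ be a pseudo-metric on an open ball in $\mathbb R^q$ with $\Delta(x,y)\le C|x-y|$. For almost every $x$ there is a seminorm $N$ such that $\Delta(x+rv,x+rw)/r\to N(v-w)$ as $r\downarrow0$, for all $v,w$.*

**Proposition 2.3** (Bretagnolle et al., 1966). *Let $N$ be a seminorm on a finite-dimensional space such that $N(v-w)$ has negative type. Then $N(v)=\int|\phi(v)|\,\pi(d\phi)$ for a finite measure $\pi$ on the unit sphere of the dual space.*

For $n,d\ge2$ let $G:=\{0,\dots,n-1\}^d$. Let $V$ be the space of signed measures on $G$ with total mass zero, normed so that $W(\mu,\nu)=\|\nu-\mu\|$.

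**Proposition 2.4** (Gartland et al., 2026, Theorem 1.1). *Every embedding of $V$ into $L^1$ has bi-Lipschitz distortion at least $c_0\,d\log n$, where $c_0>0$ is universal.*

## 3 Transformations of almost stochastic dominance

### 3.1 Main results

Our first result says that one order with $0<\gamma<1$ determines the data from which it was built.

**Theorem 3.1.** *Let $(E,\rho,g)$ and $(E',\rho',g')$ be unbounded in both directions, and let $\gamma,\gamma'\in(0,1)$. If $\Phi:(\mathcal P_1(E),\le_\gamma)\to(\mathcal P_1(E'),\le_{\gamma'})$ is an order isomorphism, then $\gamma=\gamma'$, and there is $\lambda>0$ such that for all $\mu,\nu$*
$$\mathrm{OT}_{c'}(\Phi\mu,\Phi\nu)=\lambda\,\mathrm{OT}_c(\mu,\nu),\qquad m'(\Phi\nu-\Phi\mu)=\lambda\, m(\nu-\mu).$$
*In particular, $\Phi$ preserves $\gamma^\ast$.*

Without surjectivity the conclusion fails completely.

**Theorem 3.2.** *For every $(E,\rho,g)$ and all $\gamma,\gamma'\in[0,1)$ there is a map $\Phi:\mathcal P_1(E)\to\mathcal P_1(\mathbb R)$ such that $\mu\le_\gamma\nu$ if and only if $\Phi\mu\le_{\gamma'}\Phi\nu$.*

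The map we construct gives $\gamma^\ast(\Phi\mu,\Phi\nu)=\gamma'$ for all distinct ordered laws, so it tolerates no error in the univariate coefficient. We therefore ask for a margin.

**Definition 3.3.** Let $0\le\alpha<\beta<1$ and $\gamma\in[0,1]$. A map $\Phi$ from a set of laws on $\mathbb R^d$ to $\mathcal P_1(\mathbb R)$ is an *$(\alpha,\beta,\gamma)$-reduction* if, for all $\mu,\nu$ in its domain,

- (C) $\mu\le_{st}\nu$ implies $\Phi\mu\le_\alpha\Phi\nu$;
- (S) $\Phi\mu\le_\beta\Phi\nu$ implies $\mu\le_\gamma\nu$.

Let $\Gamma_{n,d}(\alpha,\beta)$ be the infimum of the $\gamma$ for which such a map exists on $\mathcal P_1(G)$.

Condition (C) asks that exact dominance pass the univariate test with room to spare. Condition (S) asks that passing the test certify $\gamma$-almost dominance. The value $\gamma=1$ is always attained, by $\Phi\mu=\delta_{m(\mu)}$. Our third result shows how little more is possible.

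**Theorem 3.4.** *Let $n,d\ge2$ and $0<\beta<1$.*

*(i) For $\alpha=0$,*
$$\frac{1-\beta}{128\,d}\;n^{-(d-1)/2}\ \le\ 1-\Gamma_{n,d}(0,\beta)\ \le\ \frac{2\sqrt{2d}}{\beta}\;n^{-(d-1)/2}.$$

*(ii) For $0<\alpha<\beta$ there are $C_1,C_2>0$, depending only on $\alpha$ and $\beta$, such that*
$$\frac{C_1}{d\log n}\ \le\ 1-\Gamma_{n,d}(\alpha,\beta)\ \le\ \frac{C_2}{d\log n}.$$

Thus preserving $\le_{st}$ exactly is exponentially more costly than preserving it up to any fixed tolerance.

### 3.2 Almost stochastic dominance on $\mathbb R^d$

On $\mathbb R^d$ the isomorphisms can be listed.

**Corollary 3.5.** *Let $\gamma,\gamma'\in(0,1)$. A map $\Phi:(\mathcal P_1(\mathbb R^d),\le_\gamma)\to(\mathcal P_1(\mathbb R^{d'}),\le_{\gamma'})$ is an order isomorphism if and only if $d=d'$, $\gamma=\gamma'$ and*
$$\Phi(\mathrm{Law}(X))=\mathrm{Law}(\lambda PX+b)$$
*for some $\lambda>0$, some $b\in\mathbb R^d$ and some permutation matrix $P$.*

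By Theorem 3.2, each of these ordered sets embeds into every other one. By Corollary 3.5, no two of them are isomorphic. Letting $n\to\infty$ in Theorem 3.4 gives the following.

**Corollary 3.6.** *For $d\ge2$ and $\gamma<1$ there is no $(\alpha,\beta,\gamma)$-reduction on the finitely supported laws on $\mathbb R^d$.*

We do not know whether Theorem 3.1 holds on orthants or bounded boxes. We also do not treat reductions from dimension $d$ to a dimension $d'$ with $1<d'<d$.

## 4 Examples

### 4.1 Scores and area ratios

If $S$ is an increasing score, possibly randomized, then $\Phi(\mathrm{Law}(X))=\mathrm{Law}(S(X))$ satisfies (C) with $\alpha=0$. More generally, let $\Psi$ take values in some $L^1$ space, and replace $\Phi\mu\le_\beta\Phi\nu$ by
$$\|(\Psi\mu-\Psi\nu)_+\|_1\le\beta\,\|(\Psi\nu-\Psi\mu)_+\|_1 ,$$
and likewise for $\alpha$. The proof of the upper bounds on $1-\Gamma_{n,d}$ applies to such criteria without change. They include area ratios of multivariate survival functions and area ratios averaged over portfolios with nonnegative weights, both of which satisfy (C) with $\alpha=0$. None of these criteria can certify a fixed $\gamma<1$ on $\mathbb R^2$.

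### 4.2 Twenty-four attributes

Müller and Wiesel (2026) compare hourly sunshine data, so that $d=24$. Suppose that each attribute takes only three equally spaced values. Theorem 3.4(i) gives $\Gamma_{3,24}(0,0.05)>0.999$. Hence, for every transformation that preserves $\le_{st}$, there are laws whose images have area ratio at most $0.05$ although $\mu\le_{0.999}\nu$ fails. This is a worst-case statement and does not concern their particular data.

## 5 Proofs of main results

### 5.1 Proof of Theorem 3.1

Write $\kappa=\kappa_\gamma>1$, abbreviate $\le_\gamma$ to $\le$, and define
$$\tau(\mu,\nu):=\kappa\, m(\nu-\mu)-W(\mu,\nu).$$
By (1), $\mu\le\nu$ if and only if $\tau(\mu,\nu)\ge0$. We have $\tau(\mu,\mu)=0$ and
$$\tau(\mu,\zeta)+\tau(\zeta,\nu)\le\tau(\mu,\nu).\tag{3}$$
The mixtures $\mu_t=(1-t)\mu+t\nu$ satisfy $\tau(\mu_s,\mu_t)=(t-s)\tau(\mu,\nu)$ for $s\le t$. Since $W$ is symmetric,
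$$\tau(\mu,\zeta)+\tau(\zeta,\nu)+\tau(\nu,\mu)=\tau(\zeta,\mu)+\tau(\nu,\zeta)+\tau(\mu,\nu).\tag{4}$$

The first lemma shows that remote outcomes shift $\tau$ by a constant.

**Lemma 5.1.** *Let $|s+t|\le\kappa(t-s)$. For every $\mu$ there are laws $\mu_k$ such that, for all $\nu$,*
$$\tau(\nu,\mu_k)\to\tau(\nu,\mu)+s,\qquad\tau(\mu_k,\nu)\to\tau(\mu,\nu)-t .$$

Since $\kappa>1$, either of $s$ and $t$ can be prescribed arbitrarily. If $t>0$, then $s=-t$ and all sufficiently small $|s|$ are admissible.

*Proof.* Choose $a,b\ge0$ with $a+b=(t-s)/2$ and $a-b=(t+s)/(2\kappa)$. Put $p_k=a/\rho(o,x_k^+)$ and $q_k=b/\rho(o,x_k^-)$, and for large $k$ let
$$\mu_k=(1-p_k-q_k)\mu+p_k\delta_{x_k^+}+q_k\delta_{x_k^-}.$$
Then $m(\mu_k)\to m(\mu)+a-b$. It remains to show that $W(\mu_k,\nu)\to W(\mu,\nu)+a+b$.

The upper bound follows from $\limsup W(\mu_k,\mu)\le a+b$. For the lower bound, let $u$ be 1-Lipschitz and put $u_R=\max(u,\rho(o,\cdot)-R)$. This function is 1-Lipschitz and $u_R(x_k^\pm)/\rho(o,x_k^\pm)\to1$. Hence
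$$\liminf_k W(\mu_k,\nu)\ge(\mu-\nu)(u_R)+a+b .$$
Let $R\to\infty$, using dominated convergence, and take the supremum over $u$. ∎

The next lemma compares values of $\tau$ by means of the order alone.

**Lemma 5.2.** *Let $\mu\le\nu_1$ and $\mu\le\nu_2$. Put $\tau_i=\tau(\mu,\nu_i)$ and $Z=\{\zeta:\mu\le\zeta\le\nu_2,\ \zeta\not\le\nu_1\}$.*

*(i) If $\tau_1<\tau_2$, then every lower bound $\xi$ of $Z$ satisfies $\xi\le\mu$.*

*(ii) If $\tau_1>\tau_2$, then some lower bound $\xi$ of $Z$ satisfies $\xi\not\le\mu$.*

*Proof.* (i) Let $\xi\not\le\mu$. Apply Lemma 5.1 to $\mu$ with $t\in(\tau_1,\tau_2)$ and a small $s\in(0,-\tau(\xi,\mu))$. For large $k$,
$$\tau(\mu,\mu_k)>0,\qquad\tau(\mu_k,\nu_2)>0,\qquad\tau(\mu_k,\nu_1)<0,\qquad\tau(\xi,\mu_k)<0 .$$
So $\mu_k\in Z$ and $\xi\not\le\mu_k$.

(ii) Put $\eta=\tau_1-\tau_2$. For $\zeta\in Z$, inequality (3) gives $\tau(\zeta,\mu)+\tau_1\le\tau(\zeta,\nu_1)<0$. Also $\tau(\mu,\zeta)\ge0$ and $\tau(\zeta,\nu_2)\ge0$, so (4) yields
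$$\tau(\nu_2,\zeta)\ge\tau(\nu_2,\mu)-\tau(\zeta,\mu)-\tau_2>\tau(\nu_2,\mu)+\eta .$$
Apply Lemma 5.1 to $\nu_2$ with $t=\tau(\nu_2,\mu)+\eta/2$, and call the resulting laws $\xi_k$. Then $\tau(\xi_k,\mu)\to-\eta/2$. On the other hand, for all $\zeta\in Z$,
$$\tau(\xi_k,\zeta)\ge\tau(\xi_k,\nu_2)+\tau(\nu_2,\mu)+\eta,$$
and the right-hand side tends to $\eta/2$. Take $\xi=\xi_k$ with $k$ large. ∎

*Proof of Theorem 3.1.* Define $\tau'$ on $\mathcal P_1(E')$ in the same way, and write $\tau'(\mu,\nu)$ for $\tau'(\Phi\mu,\Phi\nu)$.

*Step 1.* We claim that
$$0\le\tau(\mu_1,\nu_1)<\tau(\mu_2,\nu_2)\quad\Longrightarrow\quad\tau'(\mu_1,\nu_1)\le\tau'(\mu_2,\nu_2).\tag{5}$$
If $\mu_1=\mu_2$, this follows from Lemma 5.2(i) in $E$ and Lemma 5.2(ii) in $E'$. Replacing $g,g'$ by $-g,-g'$ reverses both orders and gives the case $\nu_1=\nu_2$.

Suppose next that $\mu_1$ and $\mu_2$ are incomparable. The continuous function $\zeta\mapsto\tau(\mu_2,\zeta)-\tau(\mu_1,\zeta)$ is negative at $\mu_1$ and positive at $\mu_2$. So it takes arbitrarily small positive values on the segment between them. Lemma 5.1 shifts both of its terms by any common amount, up to an arbitrarily small error. We thus find $\zeta$ with
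$$\tau(\mu_1,\nu_1)<\tau(\mu_1,\zeta)<\tau(\mu_2,\zeta)<\tau(\mu_2,\nu_2),$$
and (5) follows from the two cases already proved.

In general, Lemma 5.1 with $t=-s$ large provides a law $\mu_3$ that is incomparable with both $\mu_1$ and $\mu_2$. The same lemma provides $\nu_3$ with $\tau(\mu_1,\nu_1)<\tau(\mu_3,\nu_3)<\tau(\mu_2,\nu_2)$. Apply the previous case twice.

*Step 2.* Let $A=\tau(\mu_1,\nu_1)\ge0$ and $B=\tau(\mu_2,\nu_2)>0$, and let $A',B'$ be the corresponding values of $\tau'$. Take positive integers $k,l$ with $A/k<B/l$.

Divide the segment from $\mu_2$ to $\nu_2$ into $l$ equal steps. Each step has $\tau=B/l$, and by (3) one of them has $\tau'\le B'/l$. Divide the segment from $\Phi\mu_1$ to $\Phi\nu_1$ into $k$ equal steps and pull them back by $\Phi^{-1}$. Each step has $\tau'=A'/k\ge0$, and by (3) one of them has $0\le\tau\le A/k$. Now (5) gives $A'/k\le B'/l$.

Letting $k/l\downarrow A/B$, we obtain $0\le A'\le AB'/B$. If $A>0$, we may exchange the two pairs and get equality. Hence there is $\lambda\ge0$ with $\tau'(\mu,\nu)=\lambda\tau(\mu,\nu)$ whenever $\mu\le\nu$. Since $\tau'$ takes positive values, $\lambda>0$.

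*Step 3.* Let $\mu,\nu$ be arbitrary. Apply Lemma 5.1 to $\nu$ with $s>|\tau(\mu,\nu)|$. For large $k$ the law $\nu_k$ dominates both $\mu$ and $\nu$, so
$$\tau'(\mu,\nu)\le\tau'(\mu,\nu_k)-\tau'(\nu,\nu_k)=\lambda\big(\tau(\mu,\nu_k)-\tau(\nu,\nu_k)\big)\to\lambda\tau(\mu,\nu).$$
The same argument for $\Phi^{-1}$ gives the reverse inequality, so $\tau'=\lambda\tau$ everywhere. Its symmetric and antisymmetric parts give
$$W'(\Phi\mu,\Phi\nu)=\lambda W(\mu,\nu),\qquad\kappa_{\gamma'}\,m'(\Phi\nu-\Phi\mu)=\lambda\kappa_\gamma\,m(\nu-\mu).$$
By Definition 2.1, the supremum of $m(\nu-\mu)/W(\mu,\nu)$ over $\mu\ne\nu$ equals one in both spaces. Therefore $\kappa_{\gamma'}=\kappa_\gamma$, and the theorem follows. ∎

### 5.2 Proof of Theorem 3.2

Since $\mathcal P_1(E)$ is separable, there are 1-Lipschitz functions $u_1,u_2,\dots$ with $W(\mu,\nu)=\sup_k(\nu-\mu)(u_k)$ for all $\mu,\nu$. Put $h_k(\mu)=\tanh(\kappa_\gamma m(\mu)-\mu(u_k))$. By (1), $\mu\le_\gamma\nu$ holds if and only if $t_k:=h_k(\nu)-h_k(\mu)\ge0$ for all $k$. Define
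$$\Phi\mu=\sum_{k\ge1}2^{-k-1}\big(\delta_{6k+h_k(\mu)}+\delta_{6k+3-\gamma'h_k(\mu)}\big).$$
The order of the atoms does not depend on $\mu$. Therefore
$$W(\Phi\mu,\Phi\nu)=(1+\gamma')\sum_k2^{-k-1}|t_k|,\qquad m(\Phi\nu-\Phi\mu)=(1-\gamma')\sum_k2^{-k-1}t_k .$$
By (1), $\Phi\mu\le_{\gamma'}\Phi\nu$ holds if and only if all $t_k\ge0$. ∎

### 5.3 Proof of Theorem 3.4

Let $\mathcal A\subset V$ be the set of edges $\delta_{x+\mathbf e^i}-\delta_x$ of the grid, and let $V_+$ be the cone they generate. If $\nu-\mu\in V_+$, then $\mu\le_{st}\nu$. Every $v\in V$ can be written as $\sum_{a\in\mathcal A}t_aa$ with $\sum|t_a|=\|v\|$. Thus $e:=\sum_{a\in\mathcal A}a$ satisfies $\|v\|e\pm v\in V_+$. We identify $V^*$ with the functions on $G$ modulo constants.

We first linearize a reduction. For bi-Lipschitz maps a step of this kind appears in Naor and Schechtman (2007). Here no continuity is given, and we gain it by averaging along $e$.

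**Lemma 5.3.** *Suppose that an $(\alpha,\beta,\gamma)$-reduction on $\mathcal P_1(G)$ exists with $\gamma<1$. Then there is a seminorm $N(v)=\int|v(\phi)|\,\pi(d\phi)$ on $V$ with*
$$\frac{(\beta-\alpha)(1-\gamma)}{2(1-\alpha)}\,\|v\|\le N(v)\le\kappa_\alpha\|v\|.\tag{6}$$
*If $\alpha=0$, then $\pi$-almost every $\phi$ is increasing or decreasing.*

*Proof.* Put $f(\mu)=m(\Phi\mu)$ and $\Delta(\mu,\nu)=W(\Phi\mu,\Phi\nu)$. Then $\Delta$ is an $L^1$ distance of quantile functions, and $|f(\nu)-f(\mu)|\le\Delta(\mu,\nu)$. By (C),
$$\Delta(\mu,\nu)\le\kappa_\alpha\big(f(\nu)-f(\mu)\big)\quad\text{for }\mu\le_{st}\nu.\tag{7}$$
So $f$ is increasing. It is bounded, say $|f|\le M$, because $\mathcal P_1(G)$ has a least and a greatest element. It is also strictly increasing. Indeed, if $\mu\le_{st}\nu$ and $f(\mu)=f(\nu)$, then $\Phi\mu=\Phi\nu$ by (7). Hence $\nu\le_\gamma\mu$ by (S), and $\mu=\nu$ by (2).

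Take a small ball around the uniform law and a small $\eta>0$, so that all measures below are probability measures. On this ball define
$$\bar f(\mu)=\int_0^\eta f(\mu+se)\,ds,\qquad\bar\Delta(\mu,\nu)=\int_0^\eta\Delta(\mu+se,\nu+se)\,ds .$$
By (7), the integrands have at most countably many discontinuities. With $r=\|\nu-\mu\|$, both $\mu$ and $\nu$ lie between $\mu-re$ and $\mu+re$ in $\le_{st}$. So (7) gives
$$\Delta(\mu,\nu)\le2\kappa_\alpha\big(f(\mu+re)-f(\mu-re)\big).$$
Translating by $se$ and integrating, we get $\bar\Delta(\mu,\nu)\le8\kappa_\alpha M\|\nu-\mu\|$.

Consequently $\bar f$ is Lipschitz. It is strictly increasing along $e$, so its derivative along $e$ is positive on a set of positive measure. Choose a point of this set at which $\bar f$ has a differential $\Lambda$ and at which Proposition 2.2 holds for $\bar\Delta$, with seminorm $N$. Proposition 2.3 gives the integral representation of $N$. Integrating (7) and the contrapositive of (S), and passing to the limit, we obtain
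$$|\Lambda|\le N,\qquad N\le\kappa_\alpha\Lambda\ \text{ on }V_+,\qquad N(v)\ge\kappa_\beta\Lambda(v)\ \text{ if }\|v\|>\kappa_\gamma m(v).$$

Since $\Lambda(e)>0$, we may rescale $N$ and $\Lambda$ so that $\max_{a\in\mathcal A}\Lambda(a)=\Lambda(a_0)=1$. Then $N(a)\le\kappa_\alpha$ for all edges, which gives the upper bound in (6).

For the lower bound, let $\|v\|>\kappa_\gamma+1=2/(1-\gamma)$. Changing the sign of $v$ if necessary, assume that $m(v)\le0$. Then $\|a_0+v\|>\kappa_\gamma\ge\kappa_\gamma m(a_0+v)$, so
$$\kappa_\alpha+N(v)\ge N(a_0+v)\ge\kappa_\beta\Lambda(a_0+v)\ge\kappa_\beta\big(1-N(v)\big).$$
Hence $N(v)\ge(\kappa_\beta-\kappa_\alpha)/(\kappa_\beta+1)=(\beta-\alpha)/(1-\alpha)$, and (6) follows by homogeneity.

If $\alpha=0$, then $N=\Lambda$ on $V_+$, so $N(e)=\sum_aN(a)$. This forces $|\sum_aa(\phi)|=\sum_a|a(\phi)|$ for almost every $\phi$, which means that $\phi$ is monotone. ∎

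*Proof of the upper bounds on $1-\Gamma_{n,d}$.* Consider a reduction with $\gamma<1$. By Lemma 5.3, the space $V$ embeds into $L^1$ with distortion at most $2(1+\alpha)/((\beta-\alpha)(1-\gamma))$. Proposition 2.4 now gives the upper bound in (ii).

Let $\alpha=0$. Let $\mathcal M$ consist of the edges $\delta_{x+\mathbf e^1}-\delta_x$ with $x_1$ even. They have disjoint supports, and their number is $K=\lfloor n/2\rfloor n^{d-1}$. With independent uniform signs $\varepsilon_a$, put $v=\sum_{a\in\mathcal M}\varepsilon_aa$. Distinct points of $G$ are at distance at least one, so $\|v\|\ge K$.

Let $w=\delta_{(n-1,\dots,n-1)}-\delta_0$, so that $\|w\|=d(n-1)$. A monotone $\phi$ satisfies $|a(\phi)|\le|w(\phi)|$ for all edges $a$. Therefore
$$\mathbb E|v(\phi)|\le\Big(\sum_{a\in\mathcal M}a(\phi)^2\Big)^{1/2}\le\Big(|w(\phi)|\sum_{a\in\mathcal M}|a(\phi)|\Big)^{1/2}.$$
Integrating with respect to $\pi$, and using the Cauchy–Schwarz inequality and (6), we get
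$$\frac{\beta(1-\gamma)}2\,K\le\mathbb E\,N(v)\le\Big(N(w)\sum_{a\in\mathcal M}N(a)\Big)^{1/2}\le\sqrt{d(n-1)K}.$$
Since $K\ge(n-1)n^{d-1}/2$, this is the upper bound in (i). ∎

*Proof of the lower bounds on $1-\Gamma_{n,d}$.* Given functions $\phi_1,\dots,\phi_J$ on $G$, put
$$\Phi\mu=\frac1J\sum_{j=1}^J\delta_{jR+J\mu(\phi_j)},$$
with $R$ so large that the order of the atoms does not depend on $\mu$. For $v=\nu-\mu$ we then have
$$W(\Phi\mu,\Phi\nu)=N(v):=\sum_j|v(\phi_j)|,\qquad m(\Phi\nu-\Phi\mu)=\Lambda(v):=\sum_jv(\phi_j).$$
Expectations over a finite probability space are sums of this form. Suppose that $N(v)\le\kappa_\beta\Lambda(v)$ implies $\|v\|\le\kappa\,m(v)$ for some $\kappa\ge1$. Then (S) holds with
$$1-\gamma=\frac2{\kappa+1}\ge\frac1\kappa.\tag{8}$$

We use randomly shifted grids, as in Charikar (2002) and Indyk and Thaper (2003). Let $L=\lceil\log_2n\rceil$, and let $\sigma$ be uniform on $\{0,\dots,2^L-1\}^d$. For $0\le k\le L$ put
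$$z_k(x)=\big(\lfloor(x_i+\sigma_i)/2^k\rfloor\big)_{i\le d},\qquad Q_{k,z}=\{x\in G:z_k(x)=z\},$$
and define
$$T(v)=\sum_{k=0}^L2^k\,\mathbb E\sum_z|v(Q_{k,z})| .$$
An edge joins two different cells of level $k$ with probability $2^{-k}$, so $T(a)=2(L+1)$. Conversely, $v$ can be transported by collecting the mass of each cell at one point of its parent cell, and finally at one point of $G$. Level $k$ costs at most $d2^{k+1}\sum_z|v(Q_{k,z})|$. Hence
$$\frac{\|v\|}{2d}\le T(v)\le2(L+1)\|v\|.\tag{9}$$

For (ii), let $\epsilon=\kappa_\alpha-1>0$. Use the function $g$ and both signs of the suitably weighted cell indicators, so that
$$\Lambda=m,\qquad N=|m|+\frac{\epsilon}{2(L+1)}\,T .$$
If $\mu\le_{st}\nu$, then $\|v\|=m(v)$, so (9) gives (C). By (9) again, (8) applies with $\kappa=4d(L+1)(\kappa_\beta-1)/\epsilon$. This proves the lower bound in (ii).

For (i) we need increasing functions. Let $B_{k,z}\in\{0,1\}$ be fair bits, independent of each other and of $\sigma$. Write $|z|=\sum_iz_i$, and put
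$$h_k(x)=|z_k(x)|+B_{k,z_k(x)},\qquad U_{k,j}=\{x:h_k(x)>j\},\quad j\ge0 .$$
If $x\le y$ lie in different cells, then $|z_k(y)|\ge|z_k(x)|+1$. So $h_k$ is increasing, and so is the indicator of each $U_{k,j}$. Take
$$N(v)=\sum_{k=0}^L2^{k/2}\sum_j\mathbb E|v(U_{k,j})|,\qquad\Lambda(v)=\sum_{k=0}^L2^{k/2}\sum_j\mathbb E\,v(U_{k,j}).$$
Then (C) holds with $\alpha=0$. We have $\sum_j1_{U_{k,j}}=h_k$, and $\mathbb Eh_k-2^{-k}g$ is constant. Thus $\Lambda=Am$ with $A=\sum_{k=0}^L2^{-k/2}<4$.

Given $\sigma$, the variable $v(U_{k,j})$ is a constant plus the symmetric variable $\frac12\sum_{|z|=j}(2B_{k,z}-1)v(Q_{k,z})$. Each coordinate of $z_k$ takes at most $\min(n,\,n2^{-k}+2)$ values on $G$, and $n2^{-k}+2\le5n2^{-k}$. Hence at most $5\cdot2^{-k}n^{d-1}$ nonempty cells have $|z|=j$. Khintchine's inequality, with constant $1/\sqrt3$, and the Cauchy–Schwarz inequality give
$$\mathbb E\big[|v(U_{k,j})|\,\big|\,\sigma\big]\ge\frac1{2\sqrt3}\Big(\sum_{|z|=j}v(Q_{k,z})^2\Big)^{1/2}\ge\frac{2^{k/2}}{8\,n^{(d-1)/2}}\sum_{|z|=j}|v(Q_{k,z})| .$$
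Summing and using (9), we find
$$N(v)\ge\frac{T(v)}{8\,n^{(d-1)/2}}\ge\frac{\|v\|}{16\,d\,n^{(d-1)/2}} .$$
So (8) applies with $\kappa=64\,d\,\kappa_\beta\,n^{(d-1)/2}$. Since $\kappa_\beta\le2/(1-\beta)$, this proves the lower bound in (i). ∎

### 5.4 Proof of Corollary 3.5

The listed maps are isomorphisms by (1). Conversely, by Theorem 3.1 an isomorphism $\Phi$ multiplies $\mathrm{OT}_c$ and $W$ by some $\lambda>0$, and $\gamma=\gamma'$. In particular, it is also an isomorphism for $\le_{st}$. What remains is a statement of the same kind as isometric rigidity, and we include a proof for completeness. Suprema and infima now refer to $\le_{st}$.

**Lemma 5.4.** *For $d\ge2$, a law $\mu\in\mathcal P_1(\mathbb R^d)$ has a supremum with every law in $\mathcal P_1(\mathbb R^d)$ if and only if it is a Dirac mass.*

*Proof.* By the coupling characterization of $\le_{st}$, the supremum of $\delta_p$ and $\mathrm{Law}(Y)$ is $\mathrm{Law}(p\vee Y)$. Now let $X\sim\mu$ be nonconstant.

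If two coordinates of $X$ are nonconstant, there is $\nu\ne\mu$ with the same marginals. For each $i$, couple $X$ and $Y\sim\nu$ so that $X_i=Y_i$. Then $\mathrm{Law}(X\vee Y)$ is an upper bound with the same $i$th marginal as $\mu$. A supremum would thus have all the marginals of $\mu$. By (2) it would equal both $\mu$ and $\nu$, which is impossible.

Otherwise we may write $X=(X_1,p_2,\dots,p_d)$. Choose $p_1$ so that $X_1\vee p_1$ is nonconstant, and let $Y=p+B\mathbf e^2$ with a fair bit $B$. For every coupling, $X\vee Y$ has the smallest marginals that an upper bound can have. By (2), a supremum would equal $\mathrm{Law}(X\vee Y)$ for every coupling. But the independent and the comonotone coupling give different laws. ∎

For $d=1$ all suprema exist, so $d=1$ if and only if $d'=1$. In that case we use the theorem of Gehér et al. (2020) that every isometry of $(\mathcal P_1(\mathbb R),W)$ is induced by an isometry of $\mathbb R$. Applied after rescaling, it gives the claim, since $\Phi$ is increasing.

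Let $d,d'\ge2$. By Lemma 5.4, $\Phi$ induces an increasing bijection $\mathbb R^d\to\mathbb R^{d'}$ that multiplies $\ell_1$-distances by $\lambda$. By the Mazur–Ulam theorem this bijection is affine, so $d=d'$. Its linear part, divided by $\lambda$, permutes the extreme points $\pm\mathbf e^i$ of the unit ball. Being increasing, the bijection has the form $x\mapsto\lambda Px+b$.

After composing with the inverse of this map, we may assume that $\lambda=1$ and that $\Phi$ fixes all Dirac masses. Then $\Phi$ commutes with suprema and infima with Dirac masses. It also preserves marginals, because $\mathrm{OT}_c(\mu,\delta_x)=\sum_i\mathbb E(X_i-x_i)_+$. We show that $\Phi$ is the identity.

Fix $p\in\mathbb R^d$ and $i\ne j$. Denote by $[s,t,\theta]$ the law of $p+B\mathbf e^i+B'\mathbf e^j$, where $B,B'$ are bits with $\mathbb EB=s$, $\mathbb EB'=t$ and $\mathbb E[BB']=\theta$. The map $\Phi$ permutes these laws and preserves $s$ and $t$. Comparing the probabilities of increasing sets gives, for $t\le t'$,
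$$[s,t,\theta]\le_{st}[s,t',\theta']\iff\theta\le\theta'\le\theta+t'-t .$$
Let $s\in(0,1)\setminus\{\frac12\}$. For every $t$, the law $[s,s,s]$ is comparable with exactly one law $[s,t,\cdot]$. No law $[s,s,\theta]$ with $\theta<s$ has this property: take $t$ slightly above $s$ if $s<\frac12$, and slightly below $s$ if $s>\frac12$. Hence $\Phi$ fixes $[s,s,s]$.

Now put $q=p+(1,\dots,1)$ and $\omega=(1-s)\delta_p+s\delta_q$. The law $\Phi\omega$ lives on $p+\{0,1\}^d$. Taking the infimum with $\delta_{p+\mathbf e^i+\mathbf e^j}$ shows that its $i$th and $j$th bits agree almost surely, for all $i\ne j$. So $\Phi\omega=\omega$. Finally,
$$\mathbb P(X\ge q)\ge s\iff\omega\le_{st}\mathrm{Law}(p\vee X).$$
Thus $\Phi$ preserves all upper orthant probabilities and is the identity. ∎

## A Appendix

**Example A.1** (The case $\gamma=0$). Every increasing bi-Lipschitz bijection of $\mathbb R$, applied to one coordinate, induces an automorphism of $(\mathcal P_1(\mathbb R^d),\le_{st})$. So Theorem 3.1 fails for $\gamma=\gamma'=0$.

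**Example A.2** (Three outcomes). Let $E=\{0,1,2\}$ and $\gamma\in(0,1)$. Write $s_1=\mu(\{1,2\})$ and $s_2=\mu(\{2\})$. In the coordinates
$$u=\frac{s_1+\gamma s_2}{1+\gamma},\qquad v=\frac{\gamma s_1+s_2}{1+\gamma},$$
the order $\le_\gamma$ is the coordinatewise order on the triangle $\{(u,v):b_\gamma(u)\le v\le u\}$. Here $b_\gamma$ is an increasing piecewise linear homeomorphism of $[0,1]$ with $b_\gamma(u)<u$ on $(0,1)$. Any two such maps are conjugate by an increasing homeomorphism $h$, and $(u,v)\mapsto(h(u),h(v))$ is then an order isomorphism. On this space all the orders with $0<\gamma<1$ are therefore isomorphic.

**Example A.3** (The unit interval). Gehér et al. (2020) found an isometry of $\mathcal P_1([0,1])$ that maps $\delta_t$ to $(1-t)\delta_0+t\delta_1$. It fixes $\delta_0$ and hence preserves $m(\mu)=W(\delta_0,\mu)$. By (1) it is an automorphism of every $\le_\gamma$, although no map of the outcomes induces it. So Corollary 3.5 does not extend to bounded intervals.
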